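\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\UCB}{\texttt{C-GLUCB}}
\newcommand{\CH}{\texttt{CHALLENGE}}
\newcommand{\MIX}{\texttt{C-GLMix}}

\title{Optimal Dynamic Regret for Generalized Linear Bandits\\ with Changing Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

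\begin{document}
\maketitle

\begin{abstract}
In a non-stationary generalized linear bandit, both the available actions and the unknown $d$-dimensional parameter change over time. For arbitrary action sets fixed in advance, we give an algorithm whose dynamic regret over $T$ rounds is, with high probability and up to logarithmic factors, of order
\[
c_\mu^{-1/2}\min\big\{d\sqrt{(\Gamma_T+1)T},\;\; d\sqrt T+d^{2/3}P_T^{1/3}T^{2/3}\big\}.
\]
Here $\Gamma_T$ is the number of breakpoints, $P_T$ is the path length of the parameter, and $c_\mu$ is the smallest slope of the inverse link. The algorithm knows neither $\Gamma_T$ nor $P_T$. Earlier tuning-free bounds with these exponents of $T$ required a fixed action set, and had worse dependence on $c_\mu$ and, under drift, on $d$. Both rates are minimax optimal in the dimension, the horizon and the amount of change, and the exponent of $c_\mu$ in the first cannot be improved. When the action sets may react to the learner, we obtain the same rates with tuning, and we prove that tuning is then necessary.
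\end{abstract}

\section{Introduction}

Generalized linear bandits \citep{filippi} describe sequential decisions with binary or otherwise bounded outcomes. In round $t$ the learner is offered a set $\cA_t\subset\mathbb R^d$, picks $A_t\in\cA_t$, and obtains a reward with mean $\mu(A_t^\top\ts_t)$. The function $\mu$ is known and the parameter $\ts_t$ is not.

Two things vary in this model. The set $\cA_t$ carries the context, so it may be entirely different in each round. The parameter moves more slowly. Its motion is measured by the number $\Gamma_T$ of breakpoints or by the length $P_T$ of its path. The learner sees the first kind of variation and would like to pay only for the second, without being told how large it is.

\citet{russac2020} analyzed sliding-window and discounted algorithms for this problem. Their regret bound is $\tilde O(c_\mu^{-1}d^{2/3}\Gamma_T^{1/3}T^{2/3})$ when $\Gamma_T$ is known and $\tilde O(c_\mu^{-1}d^{2/3}\Gamma_TT^{2/3})$ otherwise, where $c_\mu$ is a lower bound on $\dot\mu$. This paper determines the optimal dependence on $d$, $T$, $\Gamma_T$ and $P_T$, and shows when it can be attained without prior knowledge. The notation $\tilde O$ hides logarithmic factors. In this introduction it also hides polynomial factors in the bounds on actions, parameters and rewards, and we take $\Gamma_T\ge1$.

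\medskip\noindent\textbf{Related Work.}\quad
Forgetting methods have been refined several times. \citet{russac2021} reached $\tilde O(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$. \citet{wang} removed $c_\mu$ from this term and obtained $\tilde O(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$ under drift. \citet{leeoh} matched the first and last of these bounds with constant cost per round. These rates use a discount factor tuned to the amount of change.

A second family of methods tests for changes on randomly scheduled intervals of many lengths. The idea goes back to \citet{auer} and \citet{chen}; in the latter work, changes in the distribution of the contexts count as non-stationarity. The closest result to ours is the MASTER reduction of \citet{weiluo}, which needs no tuning and gives
\[
\tilde O\big(c_\mu^{-1}\min\{d\sqrt{\Gamma_TT},\ d\sqrt T+d\,P_T^{1/3}T^{2/3}\}\big).
\]
MASTER needs an optimistic base algorithm, and it compares rewards with optimistic values computed in other rounds. Its guarantee is for a fixed action set and does not directly extend to changing sets, as \citet{leeoh} point out. For adversarial multi-armed bandits, \citet{mzhang} recently obtained optimal switching regret without tuning. That algorithm splits the rounds at random between a main learner and subroutines on dyadic intervals, a device that we also use.

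A third approach reduces contextual bandits to online regression \citep{fosterrakhlin,foster}. It accommodates a known number of breakpoints through a regression oracle for switching sequences; see \citet{slivkins}. For linear bandits with changing action sets and known $P_T$, \citet{hu} used it to obtain $\tilde O(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})$ in expectation. This is a factor $d^{1/6}$ above the lower bound of \citet{cheung}. For unknown $P_T$ they suggest the bandit-over-bandit method of \citet{cheung}, whose usual cost is an extra term of order $T^{3/4}$.

On the negative side, \citet{marinov} and \citet{qianwei} showed that optimal static and dynamic regret are incompatible when the \emph{losses} react to the learner. Finally, in stationary logistic bandits $c_\mu$ affects only lower-order terms \citep{faury,abeille}, and one might hope for the same here.

\medskip\noindent\textbf{Main Contributions.}\quad
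Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is the high-probability bound
\begin{equation}\label{eq:rate}
\tilde O\big(c_\mu^{-1/2}\min\{d\sqrt{\Gamma_TT},\ d\sqrt T+d^{2/3}P_T^{1/3}T^{2/3}\}\big)
\end{equation}
for any action sets and parameters fixed in advance, with no knowledge of $\Gamma_T$ or $P_T$. Compared with MASTER, it allows changing action sets, replaces $c_\mu^{-1}$ by $c_\mu^{-1/2}$, and replaces $d$ by $d^{2/3}$ in the drift term. In the linear case it closes the gap left by \citet{hu}. There are two ingredients. One is a reduction that compares copies of a base algorithm on randomly interleaved rounds, and needs neither optimism nor a fixed action set. The other is an estimator with clipped eigenvalues, which tolerates a drift of $d/\sqrt n$ over $n$ rounds at no cost in the rate.

If the environment may react to the learner, a second algorithm attains \eqref{eq:rate} given a bound on $\Gamma_T$ or $P_T$ (Theorem~\ref{thm:adaptive}). This covers the adversarial action sets allowed by \citet{russac2020}.

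We also prove two obstructions. The factor $c_\mu^{-1/2}$ must multiply $\sqrt{\Gamma_TT}$ even for arbitrarily long horizons (Proposition~\ref{prop:lbcurv}). Reactive action sets make tuning unavoidable even if the parameters are fixed in advance (Proposition~\ref{prop:lbadapt}).

\section{Problem Setting}

There are $T\ge2$ rounds. In round $t$ the environment chooses $\ts_t$ and a nonempty compact set $\cA_t\subset\mathbb R^d$. The learner sees $\cA_t$, draws $A_t\in\cA_t$, and observes a reward $X_t$. The function $\mu$, the set $\Theta$ and the constants below are known.

\begin{assumption}\label{as:norm}
All actions satisfy $\norm{a}_2\le L$. All $\ts_t$ lie in a compact convex set $\Theta$ whose elements satisfy $\norm\theta_2\le S$.
\end{assumption}

\begin{assumption}\label{as:link}
On an interval containing $a^\top\theta$ for every possible action $a$ and every $\theta\in\Theta$, the function $\mu$ is twice differentiable, takes values in $[0,1]$, and satisfies
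\[
0<c_\mu\le\dot\mu\le k_\mu\le 1/4,\qquad |\ddot\mu|\le\dot\mu .
\]
\end{assumption}

\begin{assumption}\label{as:reward}
We have $X_t\in[0,1]$. Given everything that precedes it, $X_t$ has mean $\mu(A_t^\top\ts_t)$ and variance at most $\dot\mu(A_t^\top\ts_t)$.
\end{assumption}

\noindent\underline{Remark:} These assumptions cover the model of \citet{russac2020}, a canonical exponential family with rewards in $[0,m]$. Divide the rewards by $m$ and multiply the parameters by $m$. Then $\dot\mu$ and $\ddot\mu$ are the variance and the third central moment of a variable in $[0,1]$, so $|\ddot\mu|\le\dot\mu\le1/4$ \citep[see also][]{sawarni}. After rescaling, they also cover linear bandits with bounded rewards, with $\mu(z)=1/2+z/4$.

\medskip
The environment is \emph{oblivious} if the sets $\cA_t$, the parameters $\ts_t$ and the reward distribution of each pair $(t,a)$ are fixed before play. It is \emph{adaptive} if they may depend on earlier rounds. The dynamic regret is
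\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_{a\in\cA_t}\mu(a^\top\ts_t)-\mu(A_t^\top\ts_t)\in[0,1].
\]

Intervals of rounds are sets of integers. For $I=[s,t]$ let $P(I)=\sum_{v=s}^{t-1}\norm{\ts_{v+1}-\ts_v}_2$. Write $P_n=P([1,n])$ and $\Gamma_T=|\{t<T:\ts_{t+1}\ne\ts_t\}|$. We call $I\subseteq[1,T]$ \emph{calm} if
\[
L\,P(I)\sqrt{|I|}\le d .
\]
Singletons are calm, and so are subintervals of calm intervals. Let $N_T$ be the smallest number of calm intervals that partition $[1,T]$. It is controlled by both measures of change.

\begin{lemma}\label{lem:partition}
$N_T\le1+\min\{\Gamma_T,\ (LP_T/d)^{2/3}(2T)^{1/3}\}$.
\end{lemma}

\begin{proof}
Stationary intervals are calm, which gives the first bound. For the second, choose maximal calm intervals $\cT_1,\dots,\cT_N$ from left to right. For $i<N$ let $p_i=\sum_{t\in\cT_i}\norm{\ts_{t+1}-\ts_t}_2$. Maximality gives $Lp_i\sqrt{|\cT_i|+1}>d$, so $1\le(Lp_i/d)^{2/3}(2|\cT_i|)^{1/3}$. Sum over $i<N$ and apply H\"older's inequality.
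\end{proof}

Throughout, $\delta\in(0,1)$ is the failure probability and
\[
\ell=\lceil4\log(5T/\delta)\rceil\ge10,\qquad \nu=1+2LS,\qquad \chi=\max\{1,\ \nu k_\mu/\sqrt{c_\mu}\}.
\]

\section{Algorithms}

We first describe an estimator and an optimistic policy that work on calm intervals. We then give one way of combining copies of them for oblivious environments, and another for adaptive environments.

\subsection{Newton Steps with Clipped Eigenvalues}

Let $\lambda=18L^2$ and $\Lambda_t=\lambda(1+t/d)$. Start from any $\hat\theta_1\in\Theta$ and $H_1=\lambda I_d$. On observing $(A_t,X_t)$, set $z_t=A_t^\top\hat\theta_t$ and
\begin{equation}\label{eq:update}
\begin{aligned}
w_t&=\max\{c_\mu,\ \dot\mu(z_t)/\nu\},\qquad \widetilde H_t=H_t+w_tA_tA_t^\top,\\
\hat\theta_{t+1}&=\argmin_{\theta\in\Theta}\big\lVert\theta-\hat\theta_t-(X_t-\mu(z_t))\widetilde H_t^{-1}A_t\big\rVert_{\widetilde H_t},\\
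H_{t+1}&=\mathrm{clip}(\widetilde H_t,\Lambda_t).
\end{aligned}
\end{equation}
Here $\norm x_H^2=x^\top Hx$, and $\mathrm{clip}(H,\Lambda)$ keeps the eigenvectors of $H$ and replaces each eigenvalue $g$ by $\min\{g,\Lambda\}$.

The first two lines are an online Newton step \citep{hak}, weighted by the local curvature as in \citet{yzhang}. Limiting the spectrum is an old device for tracking with recursive least squares; see \citet{vaits} and the references there. What matters here is the level $\Lambda_t$, of order $t/d$. It reduces the effect of drift by a factor $\sqrt d$ and costs only a constant factor in the elliptical potential.

The policy \UCB{} applies the usual optimistic rule \citep{abbasi} with radius $\beta=9\nu\sqrt{d\ell}$.

\begin{algorithm}[h]
\caption{\UCB}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\hat\theta_1\in\Theta$, $H_1=\lambda I_d$.
\FOR{$t=1,2,\dots$}
\STATE \textbf{Play} $A_t\in\argmax_{a\in\cA_t}\big(a^\top\hat\theta_t+\beta\norm a_{H_t^{-1}}\big)$.
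\STATE \textbf{Observe} $X_t$ and apply \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever several copies are run, the index $t$ in \eqref{eq:update} counts the updates of the copy concerned.

\subsection{Random Challenges and Restarts}

\CH{} takes a base algorithm and a number $\rho$ such that the base algorithm has regret at most $\rho\sqrt n$ over $n$ rounds of a calm interval. It works in epochs. Within an epoch, time is counted as $u=1,2,\dots$.

Let $J=\lfloor\log_2T\rfloor+1$. A \emph{block of level} $j\in\{0,\dots,J-1\}$ is an interval $I=[i2^j,(i+1)2^j-1]$ with $i\ge1$. Each block is independently made \emph{active} with probability
\begin{equation}\label{eq:q}
q_I=\frac1{\sqrt{i+1}}=\sqrt{\frac{|I|}{1+\max I}} .
\end{equation}
One copy of the base algorithm, the \emph{incumbent}, lives for the whole epoch. Each active block has its own copy, its \emph{challenger}. Every round is assigned to a uniformly random \emph{lane}, which decides who plays. The epoch ends when the rewards of a challenger and of the incumbent differ too much over a block.

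\begin{algorithm}[h]
\caption{\CH{} (stopped after $T$ rounds in total)}
\begin{algorithmic}
\STATE \textbf{Input:} base algorithm, constant $\rho$. Set $h=4\rho\ell^2$.
\FOR{each epoch}
\STATE Discard all copies, create a fresh incumbent, and draw the active blocks.
\STATE Give each active block $I$ a fresh challenger and a score $D_I=0$.
\FOR{$u=1,2,\dots$}
\STATE Observe the action set. Draw the lane $\xi_u$ uniformly from $\{\star,0,\dots,J-1\}$.
\IF{$\xi_u=\star$}
\STATE The incumbent plays and is updated. Subtract the reward from $D_I$ for all active $I\ni u$.
\ELSIF{$u$ lies in an active block $I$ of level $\xi_u$}
\STATE The challenger of $I$ plays and is updated. Add the reward to $D_I$.
\ELSE
\STATE The incumbent plays. No copy is updated.
\ENDIF
\STATE If $|D_I|>h\sqrt{|I|}$ for some active $I\ni u$, raise an \emph{alarm} and end the epoch.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

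\noindent\underline{Remark:} The square-root schedule \eqref{eq:q} is a version of those of \citet{chen} and \citet{weiluo}, but the test is different. A challenger and the incumbent face statistically identical samples of the rounds of a block. The optimal rewards therefore cancel in $D_I$ up to noise, however the action sets vary. Blocks can be drawn when they begin, so at most $J+1$ copies are alive at a time. In each round one copy is queried and at most one is updated.

\subsection{Aggregation and Log-Determinant Sampling}

For adaptive environments we start a copy of the estimator in every round, as in \citet{hs}. The copies are averaged with multiplicative weights of the kind used by \citet{cms}. Actions are drawn by an uncentered version of the log-determinant rule of \citet{foster}.

For a finitely supported distribution $p$ on $\cA_t$, let $\bar a(p)=\E_{a\sim p}[a]$ and $\Sigma(p)=\E_{a\sim p}[aa^\top]$. Determinants and inverses of $\Sigma(p)$ are taken on the span of $\cA_t$. The maximum below exists because the pairs $(\bar a(p),\Sigma(p))$ form a compact set. If $\cA_t=\{0\}$, the only action is played.

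\begin{algorithm}[h]
\caption{\MIX}
\begin{algorithmic}
\STATE \textbf{Input:} guess $\bar N\ge1$. Set $\epsilon=1/(20\nu^2)$ and $\gamma=\frac1{24\nu}\sqrt{c_\mu T/(\ell\bar N)}$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Start copy $t$ with weight $\pi_{t,t}=1$. Let $\hat\theta_{s,t}$ be the current estimate of copy $s\le t$.
\STATE Set $\bar\theta_t=\sum_{s\le t}\pi_{s,t}\hat\theta_{s,t}\big/\sum_{s\le t}\pi_{s,t}$.
\STATE \textbf{Play} $A_t\sim p_t$, where $p_t$ maximizes $\bar a(p)^\top\bar\theta_t+\gamma^{-1}\log\det\Sigma(p)$.
\STATE \textbf{Observe} $X_t$ and set $y_{s,t}=(X_t-\mu(A_t^\top\bar\theta_t))\,A_t^\top(\hat\theta_{s,t}-\bar\theta_t)$ for $s\le t$.
\STATE \textbf{Update} $\pi_{s,t+1}=\pi_{s,t}(1+\epsilon y_{s,t})$ and apply \eqref{eq:update} to every copy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Concentration Bounds and Regret Analysis}

Assumptions \ref{as:norm}--\ref{as:reward} are in force throughout. Every sketch in this section is backed by a complete proof in the appendix.

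\subsection{Analysis of \UCB}

\begin{proposition}\label{prop:conc}
Run \eqref{eq:update} in any environment, with actions chosen by any rule. Let $b_n=5\nu\sqrt{d\ell}+2\sqrt{\Lambda_n}\,P_n$. With probability at least $1-2e^{-\ell}$, for all $n\le T$,
\[
\max_{t\le n}\norm{\hat\theta_t-\ts_t}_{H_t}\le b_n,\qquad
\sum_{t=1}^n\big(\mu(A_t^\top\hat\theta_t)-\mu(A_t^\top\ts_t)\big)A_t^\top(\hat\theta_t-\ts_t)\le2b_n^2 .
\]
If $n\ge d$ and $[1,n]$ is calm, then $b_n\le\beta$.
\end{proposition}

\begin{proof}[Proof sketch]
Up to noise, a Newton step decreases the squared error by the corresponding term of the sum. Clipping can only decrease the error. It also ensures that a move of the parameter adds at most $\sqrt{\Lambda_t}$ times the length of the move. The noise is governed by $\sum_tw_t\norm{A_t}^2_{H_t^{-1}}$, which stays below $d\ell$ despite clipping. See Appendix~\ref{app:ucb}.
\end{proof}

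\begin{corollary}\label{cor:base}
In an oblivious environment, \UCB{} has the following property with $\rho=18\chi d\ell$.
\begin{enumerate}
\item[\textup{(B)}] For every deterministic set $U$ of rounds contained in a calm interval, a fresh copy run only on the rounds of $U$ satisfies $\sum_{t\in U}r_t\le\rho\sqrt{|U|}$ with probability at least $1-2e^{-\ell}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:base}.

\subsection{Analysis of \CH}

Property (B) is all that we use about the base algorithm.

\begin{proposition}\label{prop:epochs}
Suppose that the environment is oblivious and that the base algorithm satisfies \textup{(B)} with $\rho\ge\sqrt{8\ell}$. Fix a partition $\cT_1,\dots,\cT_N$ of $[1,T]$ into calm intervals. With probability at least $1-\delta$:
\begin{enumerate}
\item[\textup{(i)}] the regret of every epoch $E$ is at most $40\rho\ell^4\sum_i\sqrt{|E\cap\cT_i|}$;
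\item[\textup{(ii)}] every $\cT_i$ meets at most $\ell+1$ epochs.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The incumbent learns only from its own lane, so its trajectory is independent of the activations. Call a calm block bad if the incumbent's regret on it is well above $h\sqrt{|I|}$. An active bad block raises an alarm, so the bad blocks completed before the alarm have $\sum q_I\le\ell$. Splitting bad blocks in halves until none remains gives (i).

In a calm interval, only blocks on which the incumbent has large regret can raise an alarm. Instantaneous regrets are nonnegative, so (B) limits the total activation probability of such blocks to $1/3$. This gives (ii). See Appendix~\ref{app:challenge}.
\end{proof}

\begin{theorem}[Regret of \CH]\label{thm:main}
Under the conditions of Proposition~\ref{prop:epochs}, with probability at least $1-\delta$,
\[
R_T\le42\,\rho\,\ell^{9/2}\sum_{i=1}^N\sqrt{|\cT_i|}.
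\]
\end{theorem}

\begin{proof}
By (ii) and the Cauchy--Schwarz inequality, $\sum_E\sqrt{|E\cap\cT_i|}\le\sqrt{(\ell+1)|\cT_i|}$ for each $i$. Sum (i) over the epochs and use $40\sqrt{\ell+1}\le42\sqrt\ell$.
\end{proof}

\begin{corollary}\label{cor:main}
Run \CH{} with base algorithm \UCB{} and $\rho=18\chi d\ell$. This requires no knowledge of $\Gamma_T$ or $P_T$. In every oblivious environment, with probability at least $1-\delta$,
\[
R_T\le756\,\chi\,\ell^{11/2}\min\Big\{d\sqrt{(\Gamma_T+1)T},\ \ d\sqrt T+2^{1/6}d^{2/3}(LP_T)^{1/3}T^{2/3}\Big\}.
\]
\end{corollary}

\begin{proof}
Take a partition with $N_T$ parts, so that $\sum_i\sqrt{|\cT_i|}\le\sqrt{N_TT}$. Apply Corollary~\ref{cor:base}, Theorem~\ref{thm:main} and Lemma~\ref{lem:partition}.
\end{proof}

\noindent\underline{Remark:} The proof of Theorem~\ref{thm:main} does not use the linear structure. It holds for any oblivious contextual bandit with rewards in $[0,1]$, and for any notion of calm interval that passes to subintervals. Take ``calm'' to mean that the reward model is constant. Then any algorithm with anytime high-probability regret $\rho\sqrt n$ for arbitrary contexts in the stationary problem yields dynamic regret $\tilde O(\rho\sqrt{(\Gamma_T+1)T})$ without tuning.

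\subsection{Analysis of \MIX}

The environment may now be adaptive, so $N_T$ may be random.

\begin{proposition}\label{prop:mix}
With probability at least $1-3Te^{-\ell}$,
\[
\sum_{t=1}^T\big(A_t^\top(\bar\theta_t-\ts_t)\big)^2\le1132\,\nu^2d\ell N_T/c_\mu .
\]
\end{proposition}

\begin{proof}[Proof sketch]
On each calm interval, the average predicts almost as well as the copy started at its left endpoint. Proposition~\ref{prop:conc} controls that copy. See Appendix~\ref{app:mix}.
\end{proof}

\begin{theorem}[Regret of \MIX]\label{thm:adaptive}
In every adaptive environment, with probability at least $1-\delta$,
\[
R_T\le96\,\chi\,d\sqrt{\ell T}\,\Big(\sqrt{\bar N}+\frac{N_T}{\sqrt{\bar N}}\Big)+\ell .
\]
\end{theorem}

\begin{proof}
The first step follows \citet{foster}. Write $\Sigma=\Sigma(p_t)$, $\bar a=\bar a(p_t)$ and $v_t=\norm{\bar\theta_t-\ts_t}_\Sigma$. Moving $p_t$ towards the point mass at $a\in\cA_t$ cannot increase the objective, so
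\[
(a-\bar a)^\top\bar\theta_t\le\big(d-\norm a^2_{\Sigma^{-1}}\big)/\gamma .
\]
By the Cauchy--Schwarz and Jensen inequalities, $(a-\bar a)^\top(\ts_t-\bar\theta_t)\le\norm a_{\Sigma^{-1}}v_t+v_t$. Adding the two bounds and using $xv\le x^2/\gamma+\gamma v^2/4$ twice gives
\[
(a-\bar a)^\top\ts_t\le(d+1)/\gamma+\gamma v_t^2/2 .
\]
Take $a$ optimal for $\ts_t$. Since $\mu$ is increasing and $k_\mu$-Lipschitz, the conditional mean of $r_t$ before $A_t$ is drawn is at most $k_\mu(2d/\gamma+\gamma v_t^2/2)$. The conditional mean of $(A_t^\top(\bar\theta_t-\ts_t))^2\in[0,\nu^2]$ is $v_t^2$.

Apply parts (a) and (b) of Lemma~\ref{lem:mart} (Appendix~\ref{app:mart}) and Proposition~\ref{prop:mix}. Outside an event of probability $(3T+2)e^{-\ell}\le\delta$,
\[
R_T\le\frac{4k_\mu dT}\gamma+\gamma k_\mu\sum_tv_t^2+\ell,\qquad \sum_tv_t^2\le2266\,\nu^2d\ell N_T/c_\mu .
\]
Substituting the value of $\gamma$ completes the proof.
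\end{proof}

Lemma~\ref{lem:partition} now gives the following rates.

\begin{corollary}\label{cor:adaptive}
In adaptive environments, \MIX{} satisfies each of the following with probability at least $1-\delta$.
\begin{enumerate}
\item If a bound $\Gamma\ge\Gamma_T$ is known, $\bar N=\Gamma+1$ gives $R_T=\tilde O(\chi d\sqrt{(\Gamma+1)T})$.
\item If a bound $P\ge P_T$ is known, $\bar N=1+(LP/d)^{2/3}(2T)^{1/3}$ gives
\[
R_T=\tilde O\big(\chi d\sqrt T+\chi d^{2/3}(LP)^{1/3}T^{2/3}\big).
\]
\item With no such knowledge, $\bar N=1$ gives $R_T=\tilde O(\chi d(\Gamma_T+1)\sqrt T)$.
\end{enumerate}
\end{corollary}

\section{Lower Bounds}

In this section the rewards are Bernoulli and $\mu(z)=1/(1+e^{-z})$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Dimension, horizon and amount of change}

The first bound is a logistic version of known bounds for linear bandits \citep{dani,cheung}. We include it so that the upper and lower bounds refer to the same model.

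\begin{proposition}\label{prop:lbminimax}
Let $L=S=1$ and let $N$ be an integer with $1\le N\le T/d^2$. For every algorithm there is an oblivious environment with $\Gamma_T\le N-1$, $P_T\le3dN^{3/2}/\sqrt T$ and $\E R_T\ge d\sqrt{NT}/15$.
\end{proposition}

For a path budget $P\in[3d/\sqrt T,\,3T/d^2]$, the choice $N=\lfloor(P\sqrt T/(3d))^{2/3}\rfloor$ gives $\Omega(d^{2/3}P^{1/3}T^{2/3})$. The endpoints of this range correspond to regret of order $d\sqrt T$ and $T$. So for $L=S=1$ both rates of Corollary~\ref{cor:main} are optimal up to logarithmic factors whenever they are below $T$.

\subsection{Curvature}

\begin{proposition}\label{prop:lbcurv}
For every integer $K\ge3$ there are a fixed action set and a convex set $\Theta$ with $d=O(\log^3K)$, $LS=O(\log K)$ and $1/(4eK)\le c_\mu\le1/(eK)$ such that the following holds. Let $N,M\ge1$ be integers and $T=NKM^2$. For every algorithm there is an oblivious environment with $\Gamma_T\le2N$ and
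\[
\E R_T\ge\frac1{160}\sqrt{NT/c_\mu}.
\]
\end{proposition}

In these instances $\chi d=O(c_\mu^{-1/2}\log^4K)$, so Corollary~\ref{cor:main} is again tight up to logarithmic factors. Since $M$ is arbitrary, the effect does not vanish as $T$ grows. In contrast with the stationary case, two breakpoints suffice to put $c_\mu^{-1/2}$ in the leading term.

\subsection{Adaptive action sets}

\begin{proposition}\label{prop:lbadapt}
Let $d=L=1$, $\Theta=[-2,2]$ and $1\le R\le T/9$. Suppose that an algorithm has $\E R_T\le R$ whenever the parameter is constant and the action sets are adaptive. Then for every integer $1\le N\le R$ there are a deterministic parameter sequence with $\Gamma_T\le2N$ and adaptive action sets for which
\[
\E R_T\ge\frac{NT}{720R}.
\]
\end{proposition}

Thus stationary regret $\tilde O(\sqrt T)$ forces linear regret on some instance with $\tilde O(\sqrt T)$ breakpoints. No algorithm can satisfy Corollary~\ref{cor:main} for adaptive action sets. Conversely, for $R\ge\sqrt T$, Theorem~\ref{thm:adaptive} with $\bar N=R^2/T$ gives regret $\tilde O(R+\Gamma_TT/R)$ in this setting, so it attains the trade-off.

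\medskip\noindent\underline{Remark:} Propositions \ref{prop:lbminimax} and \ref{prop:lbcurv} concern different instances. We do not claim that the product $d\,c_\mu^{-1/2}$ is optimal for every pair $(d,c_\mu)$, or that the exponent of $c_\mu$ is optimal under drift. The constants and the powers of $\ell$ have not been optimized.

\clearpage
\appendix

\section{Proofs for the clipped estimator}\label{app:ucb}

\subsection{Secant slopes and the elliptical potential}

For $z,z'$ in the interval of Assumption~\ref{as:link}, let $\alpha(z,z')=\int_0^1\dot\mu(z+x(z'-z))\,dx$. This function is symmetric, and $\mu(z)-\mu(z')=\alpha(z,z')(z-z')$. Since $\log\dot\mu$ is $1$-Lipschitz and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
\begin{equation}\label{eq:sc}
\dot\mu(z')\le e^{|z-z'|}\dot\mu(z),\qquad
\max\Big\{c_\mu,\ \frac{\dot\mu(z)}{1+|z-z'|}\Big\}\le\alpha(z,z')\le\frac14 .
\end{equation}
The definition of clipping and an induction give
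\begin{equation}\label{eq:order}
\lambda I_d\preceq H_{t+1}\preceq\widetilde H_t,\qquad H_{t+1}\preceq\Lambda_tI_d .
\end{equation}
Let $\sigma_t=\norm{A_t}^2_{H_t^{-1}}$, so that $\sigma_t\le1/18$.

\begin{lemma}\label{lem:pot}
For all $n\le T$, $\ \sum_{t=1}^nw_t\sigma_t\le4d\log(1+n/d)\le d\ell$.
\end{lemma}

\begin{proof}
Since $w_t\sigma_t\le1$, we have $w_t\sigma_t\le2\log(1+w_t\sigma_t)=2\log(\det\widetilde H_t/\det H_t)$. Hence
\[
\frac12\sum_{t=1}^nw_t\sigma_t\le\log\frac{\det H_{n+1}}{\det H_1}+\sum_{t=1}^n\log\frac{\det\widetilde H_t}{\det H_{t+1}} .
\]
By \eqref{eq:order}, the first term is at most $d\log(1+n/d)$.

Let $x_t=\tr\widetilde H_t-\tr H_{t+1}$ be the trace removed in round $t$. Since $\log(g/\Lambda)\le(g-\Lambda)/\Lambda$, the second term is at most $\sum_tx_t/\Lambda_t$. For every $t$,
\[
\sum_{s\le t}x_s=\tr H_1-\tr H_{t+1}+\sum_{s\le t}w_s\norm{A_s}_2^2\le\lambda t .
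\]
As $1/\Lambda_t$ decreases, summation by parts gives
\[
\sum_{t\le n}\frac{x_t}{\Lambda_t}\le\sum_{t\le n}\frac{\lambda}{\Lambda_t}=\sum_{t\le n}\frac d{d+t}\le d\log(1+n/d).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}

Let $\E_t$ denote expectation given everything that precedes $X_t$. Put
\[
z_t^\star=A_t^\top\ts_t,\quad u_t=z_t-z^\star_t,\quad \alpha_t=\alpha(z_t,z_t^\star),\quad e_t=\alpha_tu_t^2,\quad \eta_t=X_t-\mu(z_t^\star).
\]
The sum in the proposition is $\sum_{t\le n}e_t$. Since $1+|u_t|\le\nu$, \eqref{eq:sc} gives $w_t\le\alpha_t$ and $\dot\mu(z_t^\star)\le\nu\alpha_t$.

\emph{One step.} Let $Q_t=\norm{\hat\theta_t-\ts_t}_{H_t}$ and $\widetilde Q_t=\norm{\hat\theta_{t+1}-\ts_t}_{\widetilde H_t}$. Projection onto $\Theta$ does not increase the $\widetilde H_t$-distance to $\ts_t$, and $\widetilde H_t\succeq H_t$. Therefore
\[
\widetilde Q_t^2\le Q_t^2+w_tu_t^2+2(X_t-\mu(z_t))u_t+(X_t-\mu(z_t))^2\sigma_t .
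\]
Using $X_t-\mu(z_t)=\eta_t-\alpha_tu_t$ and $w_t\le\alpha_t$, we obtain
\begin{equation}\label{eq:step}
\widetilde Q_t^2\le Q_t^2-e_t+Y_t,\qquad Y_t=2\eta_tu_t+(X_t-\mu(z_t))^2\sigma_t .
\end{equation}

\emph{Noise.} The variable $2\eta_tu_t$ is conditionally centered and bounded in absolute value by $2\nu$. Its conditional variance is at most $4\dot\mu(z_t^\star)u_t^2\le4\nu e_t$. By Lemma~\ref{lem:mart}(c) with $x=1/(16\nu)$, with probability at least $1-e^{-\ell}$, for all $n$,
\[
\sum_{t\le n}2\eta_tu_t\le\frac14\sum_{t\le n}e_t+16\nu\ell .
\]
If $|u_t|\le1$, then $\dot\mu(z_t^\star)\le3\dot\mu(z_t)\le3\nu w_t$. Otherwise $\dot\mu(z_t^\star)\le(1+|u_t|)\alpha_t\le2e_t$. In both cases
\[
\E_t(X_t-\mu(z_t))^2\le\dot\mu(z_t^\star)+\alpha_t^2u_t^2\le3\nu w_t+\tfrac94e_t .
\]
Apply Lemma~\ref{lem:mart}(a), Lemma~\ref{lem:pot} and $\sigma_t\le1/18$. With probability at least $1-e^{-\ell}$, for all $n\le T$,
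\[
\sum_{t\le n}(X_t-\mu(z_t))^2\sigma_t\le6\nu d\ell+\frac14\sum_{t\le n}e_t+\ell .
\]
Also $Q_1^2\le4\lambda S^2\le18\nu^2\le2\nu^2\ell$. On both events, for all $0\le n\le T$,
\begin{equation}\label{eq:noise}
Q_1^2+\sum_{t\le n}(Y_t-e_t)\le C-\frac12\sum_{t\le n}e_t,\qquad C=25\nu^2d\ell .
\end{equation}

\emph{Drift.} Let $\Delta_t=\sqrt{\Lambda_t}\norm{\ts_{t+1}-\ts_t}_2$. By \eqref{eq:order}, $Q_{t+1}\le\widetilde Q_t+\Delta_t$. This implies
\begin{equation}\label{eq:drift}
Q_{t+1}^2\le\widetilde Q_t^2+2\Delta_tQ_{t+1}.
\end{equation}
Indeed, \eqref{eq:drift} is clear if $Q_{t+1}\le\Delta_t$, and otherwise follows by squaring $Q_{t+1}-\Delta_t\le\widetilde Q_t$.

Fix $n$. Let $Q=\max_{t\le n}Q_t$ and $p=\sqrt{\Lambda_n}P_n\ge\sum_{t<n}\Delta_t$. Summing \eqref{eq:step} and \eqref{eq:drift} over the rounds before any $t\le n$ and using \eqref{eq:noise} gives $Q^2\le C+2pQ$. Hence $Q\le\sqrt C+2p=b_n$. Summing up to $\widetilde Q_n^2\ge0$ gives
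\[
\frac12\sum_{t\le n}e_t\le C+2pQ\le b_n^2 .
\]

Finally, if $n\ge d$ and $[1,n]$ is calm, then $\Lambda_n\le36L^2n/d$ and $2p\le12\sqrt d\le4\nu\sqrt{d\ell}$. Thus $b_n\le\beta$. \qed

\subsection{Proof of Corollary~\ref{cor:base}}\label{app:base}

Number the rounds of $U$ as $1,\dots,n$. Removing rounds increases neither the length nor the path length, so the resulting sequence is calm. If $n<d$, its regret is at most $n\le\rho\sqrt n$.

Otherwise, with probability at least $1-2e^{-\ell}$, Proposition~\ref{prop:conc} gives $|a^\top(\hat\theta_t-\ts_t)|\le\beta\norm a_{H_t^{-1}}$ for all $a$ and all $t\le n$. By the choice of $A_t$, we then have $\max_{a\in\cA_t}(a-A_t)^\top\ts_t\le2\beta\sqrt{\sigma_t}$. Since $w_t\ge c_\mu$, Lemma~\ref{lem:pot} yields
\[
\sum_{t\le n}r_t\le2k_\mu\beta\sqrt{n\sum_{t\le n}\sigma_t}\le2k_\mu\beta\sqrt{nd\ell/c_\mu}\le18\chi d\ell\sqrt n .
\]
This is (B). \qed

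\section{Proof of Proposition~\ref{prop:epochs}}\label{app:challenge}

We use $J+1\le\ell$, $J\le T$ and $1+\log T\le\ell$. A base algorithm is a map from its own past observations and the current action set to a distribution over actions. In particular, querying a copy does not change it.

\subsection{Virtual epochs}

For each $s\in[1,T]$, consider a \emph{virtual epoch} that starts in round $s$ and runs until round $T$, ignoring alarms. Give the virtual epochs independent randomness, rewards included. Run virtual epoch $1$ until its first alarm, continue with the virtual epoch that starts in the next round, and so on. The environment is oblivious and restarts discard all data, so this process has the law of \CH.

Fix one virtual epoch and use its local time $u\le T-s+1$. An interval of local times is calm if the corresponding rounds form a calm interval in $[1,T]$. Let $\bar r_u$ be the regret of the action that the incumbent proposes at time $u$; we may suppose that it is drawn before $\xi_u$. Let
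\[
g_u=\bar r_u\ind\{\xi_u=\star\},\qquad G(U)=\sum_{u\in U}g_u .
\]
For an active block $I$ of level $j$ and $u\in I$, let $I_u=I\cap[1,u]$. The regret of its challenger and its score at time $u$ are
\[
C_I(u)=\sum_{v\in I_u}r_v\ind\{\xi_v=j\},\qquad D_I(u)=\sum_{v\in I_u}X_v\big(\ind\{\xi_v=j\}-\ind\{\xi_v=\star\}\big).
\]

Let $\mathcal G$ be generated by the lanes, the incumbent's proposals and the rewards in lane $\star$. The environment is oblivious and the incumbent is updated only in lane $\star$, so all these variables can be generated without looking at the activations. Hence \emph{the activations are independent of $\mathcal G$}.

Call a block $I$ \emph{bad} if it is calm and $G(I)>(h+2\rho)\sqrt{|I|}$. The set of bad blocks is $\mathcal G$-measurable.

\subsection{The good event}

Consider the following statements, for all local times $n$, all active blocks $I$ and all local times $u\in I$.
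\begin{enumerate}
\item[(E1)] $|D_I(u)-G(I_u)+C_I(u)|\le\rho\sqrt{|I|}$.
\item[(E2)] If $[1,n]$ is calm, then $G([1,n])\le\rho\sqrt n$. If $I_u$ is calm, then $C_I(u)\le\rho\sqrt{|I|}$.
\item[(E3)] If no bad block contained in $[1,n-1]$ is active, then the activation probabilities of these blocks sum to at most $\ell$.
\item[(E4)] The active blocks $I'$ with $\min I'\le n$ satisfy $\sum\sqrt{|I'|}\le5\ell\sqrt n$.
\item[(E5)] $\sum_{v\le n}\bar r_v\le2\ell\,(G([1,n])+\ell)$.
\end{enumerate}

For (E1), condition on the activations. The quantity inside the absolute value is
\[
\sum_{v\in I_u}(X_v+r_v)\big(\ind\{\xi_v=j\}-\ind\{\xi_v=\star\}\big).
\]
Here $X_v+r_v$ is the optimal mean reward of the round plus noise that is centered given the lane and the action. The two lanes are equally likely, so the summands are martingale differences in $[-2,2]$. Since $\rho\ge\sqrt{8\ell}$, the Azuma--Hoeffding inequality bounds the failure probability by $2e^{-\ell}$ for each pair $(I,u)$.

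For (E2), condition on the lanes and the activations. Each copy is then updated on a deterministic set of rounds. By (B), each inequality fails with probability at most $2e^{-\ell}$.

For (E3), fix $n$ and condition on $\mathcal G$. If the sum exceeds $\ell$, the probability that none of these blocks is active is $\prod(1-q_I)\le e^{-\ell}$.

For (E4), fix $n$. Every block has $|I|\le\min I$, so the independent variables $\ind\{I\text{ active}\}\sqrt{|I|/n}$ with $\min I\le n$ lie in $[0,1]$. At level $j$ their means sum to
\[
\sqrt{2^j/n}\sum_{1\le i\le n/2^j}(i+1)^{-1/2}\le2 .
\]
By Lemma~\ref{lem:mart}(a), their total exceeds $4J+\ell\le5\ell$ with probability at most $e^{-\ell}$.

For (E5), the conditional mean of $g_v$ before $\xi_v$ is drawn is $\bar r_v/(J+1)$. Lemma~\ref{lem:mart}(b) gives (E5) for all $n$ with probability at least $1-e^{-\ell}$.

There are at most $JT\le T^2$ pairs $(I,u)$. So (E1)--(E5) hold in all $T$ virtual epochs outside an event of probability at most $9T^3e^{-\ell}$. We call this the \emph{good event}.

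\subsection{Regret within an epoch}

Work on the good event. Consider an epoch $E$ of length $\tau$, and let $W=\sum_i\sqrt{|E\cap\cT_i|}$. Then $W\ge\sqrt\tau$, and no alarm occurs before local time $\tau$.

If a bad block $I$ is active, (E1) and (E2) give $D_I(\max I)\ge G(I)-2\rho\sqrt{|I|}>h\sqrt{|I|}$, which raises an alarm. So no bad block contained in $[1,\tau-1]$ is active. Such blocks have $q_I\ge\sqrt{|I|/\tau}$ by \eqref{eq:q}, and (E3) gives
\begin{equation}\label{eq:bad}
\sum_{\text{bad }I\subseteq[1,\tau-1]}\sqrt{|I|}\le\ell\sqrt\tau .
\end{equation}

Cut $[1,\tau-1]$ at the boundaries of the $\cT_i$, and partition each piece into the maximal blocks that it contains. A piece of length $x$ has at most two maximal blocks of each level. Their values $\sqrt{|I|}$ therefore sum to at most $2\sqrt x/(1-2^{-1/2})\le7\sqrt x$.

Now repeatedly replace each bad block by its two halves. This terminates, because singletons are never bad. The final blocks partition $[1,\tau-1]$. They are calm and not bad, so each satisfies $G(I)\le(h+2\rho)\sqrt{|I|}$. Each is an initial block or a half of a bad block. With \eqref{eq:bad}, this gives
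\begin{equation}\label{eq:inc}
G_0:=G([1,\tau-1])\le(h+2\rho)\big(7W+\sqrt2\,\ell\sqrt\tau\big)\le3h\ell W .
\end{equation}

By (E5), the rounds before $\tau$ in which the incumbent plays have total regret at most $2\ell(G_0+\ell)$.

Next let $I$ be active with $\min I<\tau$, and put $u=\min\{\max I,\tau-1\}$. There is no alarm at time $u$, so $D_I(u)\ge-h\sqrt{|I|}$. By (E1),
\[
C_I(u)\le G(I_u)+(h+\rho)\sqrt{|I|}.
\]
This holds whether or not $I$ is calm. Each time lies in at most $J$ blocks. By (E4), the challengers' total regret before $\tau$ is therefore at most $\ell G_0+5\ell(h+\rho)\sqrt\tau$.

The last round costs at most $1$. By \eqref{eq:inc} and $\ell\ge10$, the regret of the epoch is at most
\[
3\ell G_0+2\ell^2+6h\ell W+1\le10h\ell^2W=40\rho\ell^4W .
\]
This proves (i) on the good event.

\subsection{Number of epochs}

Consider the virtual epoch that starts at $s\in\cT_i$. Let $n=\max\cT_i-s+1$, so that $[1,n]$ is calm in local time. Call a block $I$ \emph{suspect} if $G(I\cap[1,n])>(h-\rho)\sqrt{|I|}$. Define
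\[
F_s=\big\{G([1,u])\le\rho\sqrt u\text{ for all }u\le n\big\}\cap\{\text{some suspect block is active}\}.
\]
The first of these two events and the set of suspect blocks are $\mathcal G$-measurable. On the first event, summation by parts gives
\[
\sum_{u\le n}\frac{g_u}{\sqrt u}\le\rho\sum_{u\le n}\frac{\sqrt u-\sqrt{u-1}}{\sqrt u}\le\rho\sum_{u\le n}\frac1u\le\rho\ell .
\]
Since $g_u\ge0$, \eqref{eq:q} then yields
\[
\sum_{I\text{ suspect}}q_I\le\frac1{h-\rho}\sum_I\frac{G(I\cap[1,n])}{\sqrt{1+\max I}}\le\frac J{h-\rho}\sum_{u\le n}\frac{g_u}{\sqrt u}\le\frac{\rho\ell^2}{h-\rho}\le\frac13 .
\]
The activations are independent of $\mathcal G$, so $\mathbb P(F_s)\le1/3$.

Suppose that the good event holds and that a block $I$ raises an alarm at a local time $u\le n$. Then $I_u$ is calm, and (E1) and (E2) give $D_I(u)\ge-2\rho\sqrt{|I|}$. The alarm must therefore come from $D_I(u)>h\sqrt{|I|}$. By (E1) and $C_I(u)\ge0$, the block $I$ is suspect. Together with (E2), this shows that $F_s$ occurs.

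Consequently, on the good event, more than $\ell$ epochs can start in $\cT_i$ only if the first $\ell$ starting times $s_1<\dots<s_\ell$ in $\cT_i$ exist and $F_{s_1},\dots,F_{s_\ell}$ all occur. The event $\{s_k=s\}\cap F_{s_1}\cap\dots\cap F_{s_{k-1}}$ depends only on virtual epochs that start before $s$, so it is independent of $F_s$. Summing over $s$ and inducting on $k$ shows that all $\ell$ events occur with probability at most $3^{-\ell}\le e^{-\ell}$.

At most one epoch meets $\cT_i$ without starting in it. A union bound over $i$ now gives (ii). The total failure probability is at most $(9T^3+T)e^{-\ell}\le\delta$. \qed

\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

Write $z^\star_t=A_t^\top\ts_t$, $\bar z_t=A_t^\top\bar\theta_t$ and $z_{s,t}=A_t^\top\hat\theta_{s,t}$. By induction, the weights are positive, $\bar\theta_t\in\Theta$ and $|\epsilon y_{s,t}|\le\epsilon\nu\le1/20$. Since $\sum_s\pi_{s,t}y_{s,t}=0$, updates preserve the total weight. Hence $\pi_{s,t+1}\le T$.

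Define the convex function $\Phi_t(z)=\int_{z_t^\star}^z(\mu(x)-\mu(z_t^\star))\,dx$. For $z=A_t^\top\theta$ with $\theta\in\Theta$,
\begin{equation}\label{eq:phi}
\frac12\max\Big\{c_\mu,\frac{\dot\mu(z_t^\star)}\nu\Big\}(z-z_t^\star)^2\le\Phi_t(z)\le\Phi_t'(z)(z-z_t^\star),\qquad \Phi_t'(z)^2\le\frac12\Phi_t(z).
\end{equation}
The first inequality follows from \eqref{eq:sc} and the second from convexity. The third follows by integrating $((\Phi_t')^2)'=2\dot\mu\,\Phi_t'$ from $z_t^\star$ to $z$, with $\dot\mu\le1/4$.

Fix $s$, and abbreviate $\bar\phi_t=\Phi_t(\bar z_t)$ and $\phi_t=\Phi_t(z_{s,t})$. By convexity and \eqref{eq:phi},
\begin{align*}
\E_ty_{s,t}&=\Phi_t'(\bar z_t)(\bar z_t-z_{s,t})\ge\bar\phi_t-\phi_t,\\
\E_ty_{s,t}^2&\le\big(\dot\mu(z_t^\star)+\Phi_t'(\bar z_t)^2\big)(\bar z_t-z_{s,t})^2\le4\nu(\bar\phi_t+\phi_t)+\tfrac12\nu^2\bar\phi_t\le5\nu^2(\bar\phi_t+\phi_t).
\end{align*}
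Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the choice of $\epsilon$ gives
\[
\E_t(1+\epsilon y_{s,t})^{-1}\le1-\tfrac\epsilon2(\bar\phi_t-3\phi_t)\le\exp\big(-\tfrac\epsilon2(\bar\phi_t-3\phi_t)\big).
\]
Thus $\pi_{s,t+1}^{-1}\exp\big(\frac\epsilon2\sum_{v=s}^t(\bar\phi_v-3\phi_v)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-e^{-\ell}$, for all $t\ge s$,
\begin{equation}\label{eq:agg}
\sum_{v=s}^t\bar\phi_v\le3\sum_{v=s}^t\phi_v+\frac2\epsilon(\ell+\log T)\le3\sum_{v=s}^t\phi_v+80\nu^2\ell .
\end{equation}

With probability at least $1-3Te^{-\ell}$, both \eqref{eq:agg} and Proposition~\ref{prop:conc} hold for every copy $s$. On this event, let $[s,t]$ be any calm interval. If its length is at least $d$, then \eqref{eq:phi} and Proposition~\ref{prop:conc} give $\sum_{v=s}^t\phi_v\le2\beta^2=162\nu^2d\ell$. For shorter intervals the same bound follows from $\phi_v\le\nu$. Hence $\sum_{v=s}^t\bar\phi_v\le566\nu^2d\ell$.

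Sum over a partition into $N_T$ calm intervals and use $(\bar z_v-z_v^\star)^2\le2\bar\phi_v/c_\mu$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Each proof bounds the average regret over a random parameter sequence drawn before play. Some deterministic sequence then has at least this regret. We use the chain rule for the Kullback--Leibler divergence and Pinsker's inequality. For Bernoulli laws, Taylor's formula gives
\begin{equation}\label{eq:kl}
\mathrm{kl}(\mu(z),\mu(z'))\le\tfrac12(z-z')^2\max_{x\text{ between }z\text{ and }z'}\dot\mu(x).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lbminimax}}

Let $n=\lfloor T/N\rfloor\ge d^2$ and $\varepsilon=d/\sqrt n\le1$. The action set is $\{\pm d^{-1/2}\}^d$ and $\Theta$ is the unit ball. On each of $N$ periods of length $n$, draw the parameter independently and uniformly from $\{\pm\varepsilon d^{-1/2}\}^d$. Keep the last value in any remaining rounds. Since $n\ge T/(2N)$, we have $P_T\le2\varepsilon N\le3dN^{3/2}/\sqrt T$.

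Fix a period and condition on the earlier ones. Flipping one sign of the parameter changes each $a^\top\theta$ by $2\varepsilon/d$. By \eqref{eq:kl}, the two laws of the period have divergence at most $n(2\varepsilon/d)^2/8=1/2$, so their total variation distance is at most $1/2$. In each round, each coordinate of the action therefore has the wrong sign with probability at least $1/4$. A wrong sign costs at least $2\dot\mu(1)\varepsilon/d$, and $\dot\mu(1)>0.196$. The total regret is at least $N\dot\mu(1)d\sqrt n/2\ge d\sqrt{NT}/15$. \qed

\subsection{Proof of Proposition~\ref{prop:lbcurv}}

The construction combines nearly orthogonal actions, as in \citet{dong}, with a change hidden in a random window, as in \citet{gm}.

Let $b=\log K$ and $d-1=\lceil4b(b+1)^2\rceil$. There are unit vectors $x_1,\dots,x_K\in\mathbb R^{d-1}$ with $|x_i^\top x_j|\le1/(b+1)$ for $i\ne j$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of a pair by $2K^{-2}$, and there are fewer than $K^2/2$ pairs.

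The actions are $a_0=0$ and $a_i=(x_i,1)$ for $1\le i\le K$. Let $\Theta$ be the convex hull of
\[
\theta^0=(0,-b)\qquad\text{and}\qquad\theta^i=((b+1)x_i,-b),\quad1\le i\le K.
\]
For distinct $i,j\ge1$ we have $a_j^\top\theta^0=-b$, $a_i^\top\theta^i=1$ and $|a_j^\top\theta^i+b|\le1$. All values $a^\top\theta$ lie in $[-b-1,1]$. So we may take $c_\mu=\dot\mu(b+1)\in[1/(4eK),1/(eK)]$ and $LS=2(b+1)$.

Split time into $N$ periods, each made of $M$ windows of length $KM$. The periods are generated independently. With probability $1/2$ the parameter is $\theta^0$ throughout the period. Otherwise a pair $(k,i)$ is drawn uniformly, and the parameter is $\theta^i$ in window $k$ and $\theta^0$ elsewhere. Then $\Gamma_T\le2N$.

Fix a period and condition on the earlier ones. Let $\mathbb P_0$ and $\mathbb P_{k,i}$ be the laws of the period in these cases. Let $R_0$ be its expected regret under $\mathbb P_0$, and let $n_{k,i}$ count the plays of $a_i$ in window $k$. If $R_0\ge KM/24$, the average regret of the period is at least $KM/48$.

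Suppose instead that $R_0<KM/24$. Under $\theta^0$ every nonzero action has gap $1/2-1/(K+1)\ge1/4$, so
\[
\frac1{KM}\sum_{k,i}\E_0n_{k,i}\le\frac{4R_0}{KM}\le\frac16 .
\]
In window $k$, a play of $a_i$ contributes at most $\log(1/(1-\mu(1)))=\log(1+e)$ to $\mathrm{KL}(\mathbb P_0,\mathbb P_{k,i})$. By \eqref{eq:kl}, a play of another nonzero action contributes at most $e/(2K)$. All other plays contribute nothing. The average divergence over $(k,i)$ is thus at most $(\log(1+e)+e/2)/6\le1/2$.

By the Pinsker and Jensen inequalities, the average of $\E_{k,i}n_{k,i}$ is at most $1/6+KM/2\le2KM/3$. Under $\theta^i$, every action other than $a_i$ has gap at least $\mu(1)-1/2>1/5$. The average regret under the laws $\mathbb P_{k,i}$ is therefore at least $KM/15$, and the average regret of the period is again at least $KM/48$.

Summing over the periods gives $NKM/48=\sqrt{KNT}/48$. The claim follows from $K\ge1/(4ec_\mu)$. \qed

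\subsection{Proof of Proposition~\ref{prop:lbadapt}}

Let $M=\lceil8R\rceil\le9R$ and $n=\lfloor T/M\rfloor\ge T/(18R)$. Split time into $M$ windows of length $n$. In each window the action set is $\{0,1\}$ until action $1$ has been played once, and $\{0\}$ afterwards. In any remaining rounds the set is $\{0\}$ and the parameter does not change. Action $0$ always has mean $1/2$. The means $1/8$, $1/4$ and $3/4$ for action $1$ all correspond to parameters in $[-2,2]$.

First let action $1$ have constant mean $1/4$. Each play of it costs $1/4$, so it is played in at most $4R\le M/2$ windows on average. If $f_k$ is the probability that it is not played in window $k$, then $\sum_kf_k\ge M/2$.

Now select $N$ windows uniformly at random. In each of them, independently, give action $1$ mean $3/4$ with probability $1/5$ and mean $1/8$ otherwise. Keep mean $1/4$ in the other windows. There are at most $2N$ breakpoints.

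Condition on the selected set. Action $1$ is observed at most once per window, and $\frac15\cdot\frac34+\frac45\cdot\frac18=\frac14$. The learner's observations therefore have exactly the same law as in the constant case. Moreover, the parameter of window $k$ has no effect on them until action $1$ is played there. So the event that action $1$ is not played in window $k$ has probability $f_k$ and is independent of that parameter.

Window $k$ has mean $3/4$ with probability $N/(5M)$. If it does and action $1$ is not played in it, the window costs $n/4$. Hence
\[
\E R_T\ge\frac N{5M}\cdot\frac n4\sum_kf_k\ge\frac{Nn}{40}\ge\frac{NT}{720R},
\]
as claimed. \qed

\section{Martingale inequalities}\label{app:mart}

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. The following consequences are standard.

\begin{lemma}\label{lem:mart}
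Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\E[Y_t\mid\mathcal F_{t-1}]$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item[\textup{(a)}] If $Y_t\in[0,1]$, then $\sum_{t\le n}Y_t\le2\sum_{t\le n}m_t+\ell$.
\item[\textup{(b)}] If $Y_t\in[0,1]$, then $\sum_{t\le n}m_t\le2\sum_{t\le n}Y_t+2\ell$.
\item[\textup{(c)}] If $m_t=0$ and $|xY_t|\le1$ for a constant $x>0$, then $\sum_{t\le n}Y_t\le x\sum_{t\le n}\E[Y_t^2\mid\mathcal F_{t-1}]+\ell/x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and $e^y\le1+y+y^2$ on $[-1,1]$. So the exponentials of the partial sums of $Y_t-2m_t$, of $m_t/2-Y_t$, and of $xY_t-x^2\E[Y_t^2\mid\mathcal F_{t-1}]$ are supermartingales in the respective cases. Apply Ville's inequality.
\end{proof}

\end{document}
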